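# A Short Proof of Sun's Decomposition Theorem for Difference-Definite Convex Piecewise Quadratic Functions on Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun proved that a difference-definite convex piecewise quadratic function defined on boxes is the sum of one of its own quadratic expressions, which is convex, and a separable convex piecewise quadratic function. We give a short, self-contained proof. It rests on one observation: moving along a coordinate direction changes the expression only by a polynomial in that coordinate. The decomposition is explicit. Any expression whose Hessian has the smallest trace can be subtracted, and the separable terms are the restrictions of the remainder to coordinate lines. We also show that the monitoring function of extended linear-quadratic programming, which is difference-definite when its matrix is positive definite, can fail to be so when the matrix is singular.

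**Key Words.** Piecewise quadratic functions, difference-definite functions, separability, monitoring functions, monotropic programming.

## 1. Introduction

A proper convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a convex piecewise quadratic function (CPQF) if $\operatorname{dom} f$ is the union of finitely many closed convex polyhedra and $f$ agrees on each of them with a polynomial of degree at most two. It is a separable CPQF if it has the form $g_1(x_1)+\dots+g_n(x_n)$, with each $g_j$ a CPQF of one variable. This paper concerns the extent to which a CPQF is separable when its polyhedra are boxes.

Such functions occur in extended linear-quadratic programming (Ref. 1), and Ref. 2 surveys their later theory. Separability matters in computation, because minimizing a separable CPQF under linear constraints is a monotropic piecewise quadratic program. The main theorem of Sun (Ref. 3, Proposition 3.2) states that a difference-definite CPQF defined on boxes becomes a separable CPQF when a suitable one of its quadratic expressions is subtracted.

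Sun's proof has four stages.

1. The difference of two neighboring expressions is diagonalized and analyzed in three cases.
2. Functions with diagonal Hessians are shown to be separable, by induction along an ordering of the boxes constructed orthant by orthant.
3. Diagonality is propagated from one box to the others.
4. The general case is reduced to the diagonal one through an auxiliary function, convexified by a large multiple of $\|x\|^2$. The expression to be subtracted is then read off from the decomposition of that function.

The subject is taken up again in the thesis of Singh (Ref. 4), whose abstract announces a characterization of this class by a quasi-separable structure. We have seen only that abstract, so our comparison of proofs is with Ref. 3.

The proof below needs no diagonalization, ordering of boxes, or auxiliary convexification. We write down the decomposition at the outset and verify it by one differentiation. Sun's results on diagonal functions then become corollaries. We also prove that $\operatorname{dom} f$ is itself a box, which Ref. 3 uses tacitly.

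Several ingredients are borrowed. Refining the boxes to a grid and restricting to coordinate lines both appear in Ref. 3. Our choice of the smallest trace is a one-step form of Sun's coordinatewise choice of the smallest quadratic coefficients; Ahmadi, Dibek, and Hall (Ref. 5) use a similar device for polynomials. Factoring the equation of a common boundary out of the difference of two pieces is the smoothing cofactor argument of spline theory (see Ref. 6).

Section 2 compares expressions on neighboring polyhedra and discusses the monitoring function. Section 3 proves the decomposition theorem. That proof consists of Propositions 2.1, 3.1, and 3.2 and uses no outside result.

## 2. Expressions on Neighboring Polyhedra

Write $\operatorname{dom} f=P_1\cup\dots\cup P_m$. As in Ref. 3, every $P_i$ is taken to have dimension $n$; Remark 3.2 explains why this loses nothing for boxes. The polynomial $f_i$ that agrees with $f$ on $P_i$ is then unique, and is called the *expression* of $f$ on $P_i$. If $P_i\cap P_l$ has dimension $n$, then $f_i=f_l$.

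**Definition 2.1.** (Ref. 3) The polyhedra $P_i$ and $P_l$ are *neighboring* if $P_i\cap P_l$ has dimension $n-1$. The affine hull of this intersection is their *common boundary*. The function $f$ is *difference-definite* if, for each neighboring pair, the Hessian of $f_l-f_i$ is either positive or negative semidefinite.

The first result is Proposition 2.1 of Ref. 3, with a shorter proof.

**Proposition 2.1.** Let $P_1,P_2$ be neighboring, with common boundary $\{x\mid a^Tx=b\}$. Then, for some $\bar a\in\mathbb R^n$ and $\bar b\in\mathbb R$,

$$f_2(x)-f_1(x)=(a^Tx-b)(\bar a^Tx-\bar b). \tag{1}$$

The Hessian of $f_2-f_1$ is semidefinite if and only if $\bar a$ is a multiple of $a$.

**Proof.** The polynomial $f_2-f_1$ vanishes on $P_1\cap P_2$, hence on the common boundary. In affine coordinates whose first member is $a^Tx-b$, each of its monomials therefore contains the first coordinate. This gives (1).

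The quadratic part of (1) is $(a^Tx)(\bar a^Tx)$. It does not change sign if $\bar a$ is a multiple of $a$. Otherwise its two factors can be prescribed independently, and it takes both signs. ∎

The rest of this section is not needed in Section 3. It concerns the monitoring function

$$\rho_{VQ}(x)=\sup_{y\in V}\{y^Tx-y^TQy/2\},$$

where $V$ is a nonempty convex polyhedron and $Q$ is symmetric and positive semidefinite. This function is a CPQF (Ref. 1).

**Corollary 2.1.** A CPQF that is finite and differentiable on $\mathbb R^n$ is difference-definite. In particular, $\rho_{VQ}$ is difference-definite if $Q$ is positive definite.

**Proof.** Let $P_1,P_2$ be neighboring, and let $x\in P_1\cap P_2$. The directions from $x$ into either polyhedron span $\mathbb R^n$, so $\nabla f_1(x)=\nabla f(x)=\nabla f_2(x)$. Differentiating (1) gives $(\bar a^Tx-\bar b)a=0$. Thus $\bar a^Tx-\bar b$ vanishes on the common boundary, and $\bar a$ is a multiple of $a$.

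If $Q$ is positive definite, the supremum defining $\rho_{VQ}(x)$ is attained at exactly one point. The maximizers are the subgradients of $\rho_{VQ}$ at $x$, and a convex function is differentiable wherever it has a unique subgradient (Ref. 7, Theorems 23.5 and 25.1). ∎

**Remark 2.1.** The second assertion is Proposition 2.2 of Ref. 3. The text preceding it there says that the semidefinite case reduces to the definite one, but the conclusion can fail for singular $Q$. Take $V=\{y\in\mathbb R^2\mid 0\le y_2\le y_1\}$ and $Q=\operatorname{diag}(1,0)$. Maximizing over $y_2$ and then over $y_1$ gives

$$\rho_{VQ}(x)=\tfrac12\bigl(\max\{0,\;x_1,\;x_1+x_2\}\bigr)^2 .$$

The expressions just below and just above the positive $x_1$-axis are $x_1^2/2$ and $(x_1+x_2)^2/2$. Their difference $x_2(x_1+x_2/2)$ has an indefinite Hessian.

## 3. Decomposition of a Difference-Definite CPQF on Boxes

A *box* is a product of $n$ closed intervals, bounded or not, which we call its *sides*. We say that $f$ is *defined on boxes* if every $P_i$ is a box.

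For such an $f$, let $K_j$ be the projection of $\operatorname{dom} f$ on the $j$th axis. It is a closed interval, being convex and a finite union of closed intervals. Subdivide $K_j$ at the endpoints of the $j$th sides of all the $P_i$. A *cell* is a product $C=C_1\times\dots\times C_n$, where $C_j$ is one of the resulting closed subintervals of $K_j$.

Each $P_i$ is a union of cells, and it contains every cell whose interior it meets. Two cells are *adjacent* if they share a facet. Any two cells are joined by a chain of adjacent cells.

**Proposition 3.1.** Let $f$ be a CPQF defined on boxes.

(i) Every cell $C$ lies in some $P_i$. Hence $\operatorname{dom} f=K_1\times\dots\times K_n$, and $f$ has an expression $f_C$ on $C$.

(ii) If $f$ is difference-definite and the cells $C,C'$ differ only in their $k$th sides, then $f_{C'}-f_C$ is a polynomial in $x_k$ alone.

**Proof.** (i) Some cell lies in $P_1$, so it suffices to pass the property from a cell $C$ to an adjacent cell $C'$. Let their common facet lie in $\{x_k=c\}$. Choose $w$ in the relative interior of this facet, and $y\in\operatorname{dom} f$ with $y_k\in\operatorname{int}C'_k$. For small $\varepsilon>0$, the point $w+\varepsilon(y-w)$ lies in $\operatorname{int}C'$, and by convexity it lies in $\operatorname{dom} f$. So $\operatorname{int}C'$ meets some $P_i$.

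(ii) By summing along the row of cells from $C$ to $C'$, we may assume that they share a facet in $\{x_k=c\}$. Take boxes $P_i\supset C$ and $P_l\supset C'$. Either $P_i\cap P_l$ has dimension $n$ and $f_{C'}=f_C$, or the boxes are neighboring with common boundary $\{x_k=c\}$. In the latter case, Proposition 2.1 gives $f_{C'}-f_C=(x_k-c)(\alpha x_k-\beta)$ for some constants $\alpha,\beta$. ∎

We can now prove Sun's theorem.

**Proposition 3.2.** Let $f$ be a difference-definite CPQF defined on boxes, and let $q$ be any of $f_1,\dots,f_m$ whose Hessian has the smallest trace. Then $q$ is convex, and there are CPQFs $g_1,\dots,g_n$ of one variable such that

$$f(x)=q(x)+g_1(x_1)+\dots+g_n(x_n),\qquad x\in\mathbb R^n. \tag{2}$$

**Proof.** Take a cell $A$ with $f_A=q$ and a point $z\in\operatorname{int}A$. The quadratic $q$ is convex because it agrees with $f$ near $z$. Define

$$g_j(t)=(f-q)(z_1,\dots,z_{j-1},t,z_{j+1},\dots,z_n).$$

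By Proposition 3.1(i), $g_j$ is finite exactly on $K_j$, so both sides of (2) are $+\infty$ outside $\operatorname{dom} f$.

Fix a cell $C$, and let $A^j$ be the cell obtained from $A$ by replacing its $j$th side with $C_j$. By Proposition 3.1(ii),

$$p_j=f_{A^j}-q$$

is a polynomial in $x_j$ alone, and $g_j=p_j$ on $C_j$.

*The identity.* We can pass from $C$ to $A^j$ by changing the sides other than the $j$th, one at a time. By Proposition 3.1(ii), no such change affects the partial derivative of the expression with respect to $x_j$. Therefore

$$\partial_j f_C=\partial_j f_{A^j}=\partial_j q+p_j'(x_j),\qquad j=1,\dots,n.$$

It follows that $f(x)-q(x)-\sum_j g_j(x_j)$ is constant on the closed cell $C$. Since adjacent cells intersect, the constant is the same for all cells. Evaluation at $z$ shows that it is zero, which proves (2).

*Convexity of $g_j$.* Since $p_j$ involves only $x_j$, the choice of $q$ gives

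$$p_j''=\operatorname{tr}\nabla^2 f_{A^j}-\operatorname{tr}\nabla^2 q\ \ge\ 0 .$$

Thus $g_j$ is a convex quadratic on each closed subinterval of $K_j$. Where two subintervals meet, the slope of $g_j$ cannot jump downward, because $g_j$ is a convex function minus a smooth one. Hence $g_j$ is convex. ∎

Proposition 3.1 and Corollary 3.1 of Ref. 3, which are steps in the original proof, now follow from the theorem.

**Corollary 3.1.** A CPQF defined on boxes is separable in each of the following cases:

(a) it is difference-definite, and one of its expressions has a diagonal Hessian;

(b) all of its expressions have diagonal Hessians.

**Proof.** (a) By (2), every expression has the same mixed second derivatives as $q$. So $q$ has a diagonal Hessian, and is a sum of convex quadratics of one variable.

(b) Neighboring boxes have a common boundary of the form $\{x_k=c\}$. With $a$ the $k$th unit vector, the coefficient of $x_jx_k$ in (1) is $\bar a_j$ for $j\ne k$, and it must vanish. Hence $f$ is difference-definite by Proposition 2.1, and (a) applies. ∎

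**Remark 3.1.** The trace condition identifies all the expressions that can serve as $q$. Indeed, if $f-f_i$ is convex, then $\nabla^2f_l-\nabla^2f_i$ is positive semidefinite for every $l$, so $\nabla^2 f_i$ has the smallest trace.

**Remark 3.2.** Degenerate boxes cause no difficulty. Suppose that $\operatorname{dom} f$ has dimension $d\le n$. The union of the $d$-dimensional boxes is closed and dense in $\operatorname{dom} f$, so the other boxes can be discarded. Each remaining box has the same affine hull as $\operatorname{dom} f$, and this hull is obtained by fixing $n-d$ coordinates. Definition 2.1 and Proposition 3.2 are then applied in the $d$ free coordinates. Each fixed coordinate contributes to (2) the indicator function of a point.

## 4. Conclusions

For a difference-definite CPQF defined on boxes, changing the $k$th side of a cell changes the expression by a polynomial in $x_k$ alone. This fact gives both parts of Sun's theorem. Comparing first derivatives separates the variables, and comparing traces of Hessians makes the separated terms convex.

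The decomposition can be computed from one expression of smallest trace and the values of $f$ on $n$ lines. Writing the quadratic part of $q$ as $\|Mx\|^2$ and adding the constraint $y=Mx$ then turns the minimization of $f$ into a monotropic piecewise quadratic program, as observed in Ref. 3.
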